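# Existence and regularity of differentiable closed convex sets in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed convex set in a real Banach space $X$ is differentiable if its support functional is Fréchet differentiable at every nonzero point of its domain. Zheng [*SIAM J. Optim.*, 30 (2020), pp. 490–512] showed that these are the constraint sets on which all nonzero linear problems with finite value are well posed, and gave unbounded examples in reflexive spaces. For $\dim X\ge 2$, we determine when such sets exist, apart from singletons and $X$, and how regular they can be. They exist if and only if $X$ is weakly compactly generated (WCG), and the support functional can then be taken of class $C^\infty$. It can be taken real analytic if and only if $X$ is generated by the $\ell_2$-sum of a sequence of superreflexive spaces. Two further regularity conditions characterize the Hilbert generated spaces and the WCG spaces with uniform Eberlein dual ball. In WCG spaces we also characterize the Hausdorff limits, recession cones, and pairwise intersections of differentiable sets.

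**Key words.** differentiable convex set, well-posedness, weakly compactly generated space, analytic convex function

**AMS subject classifications.** 46B26, 49K40, 52A07, 90C25

## 1. Introduction

Let $X$ be a real Banach space of dimension at least two and let $A\subset X$ be nonempty, closed, and convex. For a continuous convex function $f$ on $X$, the problem

$$\mathcal P_A(f)\qquad\qquad \text{minimize } f(x)\quad\text{subject to } x\in A$$

is *well posed* if all its minimizing sequences converge. Put

$$\sigma_A(x^*):=\sup_{x\in A}\langle x^*,x\rangle,\qquad \operatorname{bar}(A):=\{x^*\in X^*\setminus\{0\}:\sigma_A(x^*)<\infty\}.$$

The set $A$ is *continuous* [10] if $\sigma_A$ is continuous on $X^*\setminus\{0\}$, and *differentiable* [18] if $\sigma_A$ is Fréchet differentiable on $\operatorname{bar}(A)$. Zheng [18] proved that $A$ is differentiable exactly when $\mathcal P_A(f)$ is well posed for every continuous convex $f$ with $\inf_Af>\inf_Xf$. Rates of well-posedness were studied in [19].

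Singletons and $X$ are differentiable. We call all other sets *nontrivial*. Zheng's theorem holds in every Banach space, but the examples in [18, Proposition 3.10(ii)] require reflexivity. This suggests two questions.

**(Q1)** Which Banach spaces contain a nontrivial differentiable set, and how regularly can the solutions on such a set depend on the objective?

**(Q2)** Where differentiable sets exist, what shapes can they have?

If $A$ is differentiable, then $s_A(x^*):=\sigma_A'(x^*)$ belongs to $A$ and is the unique solution of $\mathcal P_A(-x^*)$. We call $s_A:\operatorname{bar}(A)\to A$ the *solution map*. It is constant on rays.

**Definition 1.1.** A differentiable set $A$ is said to be

1. *of class $C^\infty$* (resp., *analytic*) if $\sigma_A$ is $C^\infty$ (resp., real analytic) on $\operatorname{bar}(A)$;
2. *ray-separating* if $s_A(x^*)=s_A(y^*)$ implies $y^*\in(0,\infty)x^*$;
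3. *nondegenerate at $x^*\in \operatorname{bar}(A)$* if $s_A$ is Fréchet differentiable at $x^*$ and $\ker s_A'(x^*)=\mathbb Rx^*$.

A subset of $X$ is *total* if its span is dense, and $X$ is *WCG* if it has a total weakly compact subset. A Banach space $E$ *generates* $X$ if some bounded operator $E\to X$ has dense range. A compact space is *uniform Eberlein* if it is homeomorphic to a weakly compact subset of a Hilbert space. Our answer to (Q1) is as follows.

**(R1)** $X$ contains a nontrivial differentiable set if and only if it contains one of class $C^\infty$, if and only if $X$ is WCG.

**(R2)** $X$ contains a nontrivial ray-separating set of class $C^\infty$ if and only if $X$ is WCG and $(B_{X^*},w^*)$ is uniform Eberlein.

**(R3)** $X$ contains a nontrivial analytic set if and only if $X$ is generated by the $\ell_2$-sum of a sequence of superreflexive spaces.

**(R4)** $X$ contains a nontrivial differentiable set that is nondegenerate at some point if and only if $X$ is generated by a Hilbert space.

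In each case both bounded and unbounded sets are available. By [5] and [8], the four classes of spaces are strictly decreasing. All four contain the separable spaces.

For (Q2), we show that in a WCG space a closed convex set $K\ne X$ is a Hausdorff limit of differentiable sets exactly when it is continuous and boundedly weakly compact. We also identify the recession cones and pairwise intersections of differentiable sets. For example, in an infinite-dimensional WCG space every segment and every half-line is the intersection of two translates of one differentiable set.

The classes in (R1)–(R4) were studied in [8, 9] through uniform Gâteaux smoothness of equivalent norms and through decompositions of total sets. Hájek related polynomials to injections into superreflexive spaces [11]. He also showed that no $C^2$ function on a nonseparable space $c_0(\Gamma)$ has exactly one minimizer [12]. We know of no earlier characterization of the class in (R3) by analyticity. The necessity part of (R3) is our principal result. It rests on a Łojasiewicz-type inequality for convex functions and a polynomial counting estimate.

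Approximation by strictly convex sets goes back to Klee [15]; see [4] for compact sets and [6] for convex bodies. Uniform $C^1$ approximation of convex functions is treated in [3]. The sets considered here may be unbounded, and in nonreflexive spaces the nontrivial differentiable ones necessarily have empty interior.

## 2. Preliminaries

We write $B^*$ for the closed unit ball of $X^*$. Convex sets are assumed nonempty. A *slice* of $A$ determined by $x^*\in\operatorname{bar}(A)$ is a set $\{x\in A:\langle x^*,x\rangle\ge c\}$ with $c<\sigma_A(x^*)$. The following facts are contained in [18, Proposition 3.2 and Theorems 3.5 and 4.4].

**Lemma 2.1.** *Let $A\subset X$ be closed and convex.*

(i) *$A$ is differentiable if and only if, for every $x^*\in\operatorname{bar}(A)$, every sequence maximizing $x^*$ on $A$ converges.*

(ii) *$A$ is continuous if and only if $\operatorname{bar}(A)$ is open, if and only if all its slices are bounded. This holds when $A$ is differentiable.*

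(iii) *If $x^*$ determines a bounded slice, then $\langle x^*,x\rangle\le C-\delta\|x\|$ on $A$ for some $C,\delta>0$.*

Call $\Gamma\subset B_X\setminus\{0\}$ a *$c_0$-generator* of $X$ if it is total and $(\langle h,\gamma\rangle)_{\gamma\in\Gamma}\in c_0(\Gamma)$ for all $h\in X^*$. Every subset of a $c_0$-generator is a $c_0$-generator of its closed span. For $\Lambda\subset X$ and $\varepsilon>0$, put

$$\nu(\Lambda,\varepsilon):=\sup_{h\in B^*}\#\{u\in\Lambda:|\langle h,u\rangle|>\varepsilon\}.$$

We use three known results.

**Lemma 2.2.** (i) *A WCG space has a $c_0$-generator* [1] *and an equivalent locally uniformly rotund (LUR) norm* [16].

(ii) *Let $\Gamma$ be a $c_0$-generator of $X$. Then $(B^*,w^*)$ is uniform Eberlein if and only if, for each $\varepsilon>0$, $\Gamma$ is a countable union of sets $\Lambda$ with $\nu(\Lambda,\varepsilon)<\infty$.* (This is [2, Theorem 1.7], applied to the image of $B^*$ in $c_0(\Gamma)$.)

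(iii) *Every superreflexive space admits a bounded linear injection into some $\ell_p(I)$ with $1<p<\infty$* [14].

The next lemma is a version of the usual projectional resolution of the identity (cf. [1, 9]). We include a proof because the projections must also respect a given convex function.

**Lemma 2.3.** *Let $\Gamma$ be a $c_0$-generator of $X$ of uncountable cardinality $\mu$. Let $g:X^*\to[0,\infty]$ be convex and weak\* lower semicontinuous, with $g(0)=0$. There are a partition $(\Delta_\alpha)_{\alpha<\mu}$ of $\Gamma$ into possibly empty sets of cardinality less than $\mu$, and operators $(P_\alpha)_{\alpha\le\mu}$ on $X$, such that $P_\alpha$ fixes the points of $\bigcup_{\beta<\alpha}\Delta_\beta$, annihilates the rest of $\Gamma$, and satisfies*

$$\|P_\alpha\|\le1,\qquad g(P_\alpha^*h)\le g(h)\quad\forall h\in B^*.\tag{2.1}$$

*Proof.* Let $f(x):=\sup_{h\in B^*}(\langle h,x\rangle-g(h))$. This function is convex and Lipschitz, $f\ge f(0)=0$, and its conjugate $f^*$ equals $g$ on $B^*$. For each $x\in X$ choose one subgradient of $f$ and one of the norm at $x$, both zero if $x=0$. Let $C(x)$ be the countable set of points of $\Gamma$ at which at least one of them is nonzero.

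Call $\Lambda\subset\Gamma$ *saturated* if $C(x)\subset\Lambda$ for all $x$ in the rational span of $\Lambda$. For such $\Lambda$, the subgradient inequalities and continuity give

$$\|x+z\|\ge\|x\|,\quad f(x+z)\ge f(x)\qquad\forall x\in\operatorname{span}\Lambda,\ z\in\operatorname{span}(\Gamma\setminus\Lambda).$$

Hence $x+z\mapsto x$ extends to a projection $P$ with $\|P\|\le1$ and $f\circ P\le f$. It follows that

$$f^*(P^*h)\le\sup_x\big(\langle h,Px\rangle-f(Px)\big)\le f^*(h).$$

Increasing unions of saturated sets are saturated, and each $\Lambda$ lies in a saturated set of cardinality at most $|\Lambda|+\aleph_0$. So there is an increasing chain $(\Gamma_\alpha)_{\alpha\le\mu}$ of saturated sets, continuous at limit ordinals, with $\Gamma_0=\emptyset$, $\Gamma_\mu=\Gamma$, and $|\Gamma_\alpha|\le|\alpha|+\aleph_0$. Take the associated projections and $\Delta_\alpha:=\Gamma_{\alpha+1}\setminus\Gamma_\alpha$. ∎

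In this situation $P_\alpha P_\beta=P_{\min(\alpha,\beta)}$, and $Q_\alpha:=P_{\alpha+1}-P_\alpha$ projects onto $X_\alpha:=\overline{\operatorname{span}}\,\Delta_\alpha$.

A closed convex set is *boundedly weakly compact* if its intersections with closed balls are weakly compact.

**Lemma 2.4.** *A differentiable set $A\neq X$ is boundedly weakly compact. If $A$ is nontrivial, then $X$ is WCG.*

*Proof.* Fix $x_0^*\in\operatorname{bar}(A)$ and a slice $D=\{x\in A:\langle x_0^*,x\rangle\ge c\}$. By Lemma 2.1, $D$ is bounded. Let $x^*\in X^*$. Slater's condition holds, so there is a multiplier $\lambda\ge0$ such that $z^*:=x^*+\lambda x_0^*$ satisfies

$$\sigma_A(z^*)=\sigma_D(x^*)+\lambda c.$$

Thus a sequence maximizing $x^*$ on $D$ maximizes $z^*$ on $A$, and it converges if $z^*\ne0$. If $z^*=0$, then $x^*$ is a multiple of $x_0^*$. It then attains its supremum on $D$ because the interval $x_0^*(A)$ is closed, by Lemma 2.1(i). By James's theorem, $D$ is weakly compact. Every bounded subset of $A$ lies in such a slice.

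Every segment from $s_A(x_0^*)$ to another point of $A$ begins with a subsegment in $D$. Hence a functional vanishing on $D$ vanishes on $A$. If it is nonzero, uniqueness of its maximizer forces $A$ to be a singleton. So $D$ is total when $A$ is nontrivial. ∎

## 3. Convex functions with a unique minimizer on a dual space

In this section $X$ may have any dimension.

**Definition 3.1.** A *profile* on $X^*$ is an even, convex, weak\* lower semicontinuous function $g:X^*\to[0,\infty]$ such that $g(0)=0$ and $0<g\le1$ on $B^*\setminus\{0\}$. It has *finite type* if

- $g$ is $C^\infty$ near $0$, with $g'$ taking values in $X$ there, and
- for each $h\ne0$, some derivative of $t\mapsto g(th)$ is nonzero at $0$.

Let $g$ have finite type and let $\pi_d$ be its Taylor polynomial of degree $d$ at $0$. Since $g$ and $\pi_d$ are bounded on $B^*$, Taylor's formula gives a constant $C_d$ with

$$|g(h)-\pi_d(h)|\le C_d\|h\|^{d+1}\quad\forall h\in B^*.\tag{3.1}$$

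For $m\in\mathbb N$ define

$$Z_m(g):=\{u\in X:|\langle h,u\rangle|^m\le g(h)\ \ \forall h\in B^*\}.$$

These sets lie in $B_X$ and increase with $m$.

**Lemma 3.2.** *If $g$ has finite type, then $\bigcup_mZ_m(g)$ is total.*

*Proof.* Let $\|h_0\|=1$, and let $k\geq 2$ be the order of the zero of $t\mapsto g(th_0)$ at $0$. The vector

$$u:=\frac{d^{k-1}}{dt^{k-1}}\,g'(th_0)\Big|_{t=0}$$

belongs to $X$, and $\langle h_0,u\rangle\ne0$. It suffices to show that a positive multiple of $u$ lies in $Z_m(g)$, where $m:=k(k+1)$.

Let $h\in B^*\setminus\{0\}$ and $0<\rho\le\frac12$. Constants denoted by $C$ will not depend on $h$ or $\rho$. On the rectangle $|a|\le\rho^{k+1}$, $|b|\le\rho^k$, convexity gives

$$0\le g(ah_0+bh)\le\tfrac12g(2ah_0)+\tfrac12g(2bh)\le C\rho^m+g(h).$$

On this rectangle $\|ah_0+bh\|\le2\rho^k\le 1$, so (3.1) yields

$$|\pi_k(ah_0+bh)|\le C\rho^m+g(h).$$

The coefficient of $a^{k-1}b$ in this polynomial is $\langle h,u\rangle/(k-1)!$. Rescale the rectangle to $[-1,1]^2$ and use the equivalence of norms on polynomials of degree at most $k$ in two variables. Since $(k+1)(k-1)+k=m-1$, we obtain

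$$\rho^{m-1}|\langle h,u\rangle|\le C\big(\rho^m+g(h)\big).$$

The choice $\rho=\frac12g(h)^{1/m}$ gives $|\langle h,u\rangle|\le Cg(h)^{1/m}$. ∎

The next proof adapts the doubling argument behind the Gurarii–James estimates for bases of superreflexive spaces (see [13]). Approximation by polynomials takes the place of uniform convexity.

**Lemma 3.3.** *Let $g$ have finite type and let $m\in\mathbb N$. There are $C,q>0$, depending only on $g$ and $m$, with the following property. If $(P_\alpha)$ is as in Lemma 2.3 and $u_\alpha\in X_\alpha\cap Z_m(g)$ for all $\alpha<\mu$, then*

$$\#\{\alpha:|\langle h,u_\alpha\rangle|>\varepsilon\}\le C\varepsilon^{-q}\qquad\forall h\in B^*,\ \varepsilon\in(0,1).$$

*Proof.* Choose $L\ge2$ such that $|p(4)|\le(L-1)\max_{[0,1]}|p|$ for all real polynomials $p$ of degree at most $2m$. Put

$$c:=\frac1{2L},\qquad t_0:=\Big(\frac{\varepsilon^2}{10}\Big)^m,\qquad\eta:=C_{2m}\varepsilon^{2m+1}.$$

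The quantity to be estimated decreases with $\varepsilon$. It is therefore enough to treat those $\varepsilon$ for which $\eta\le ct_0$.

Fix $h\in B^*$ and call $\xi$ *active* if $|\langle h,u_\xi\rangle|>\varepsilon$. For an ordinal interval $I=[\alpha,\beta)$ let

$$h_I:=\tfrac{\varepsilon}{10}(P_\beta-P_\alpha)^*h,$$

so that $\|h_I\|\le\varepsilon/5$. If $I$ contains an active $\xi$, then

$$g(h_I)\ge|\langle h_I,u_\xi\rangle|^m\ge t_0.\tag{3.2}$$

We claim that, for adjacent intervals $I=[\alpha,\beta)$ and $J=[\beta,\delta)$ and every $t\ge t_0$,

$$\min\{g(h_I),g(h_J)\}\ge t\quad\Longrightarrow\quad g(h_{I\cup J})\ge(1+c)t.\tag{3.3}$$

Write $y=h_I$, $z=h_J$, and $\chi(\lambda):=g(y+\lambda z)-g(y)$ for $0\le\lambda\le4$. We have $\|y+\lambda z\|\le\varepsilon$ and $P_\beta^*(y+\lambda z)=y$. By (2.1), $\chi\ge0=\chi(0)$, so the convex function $\chi$ is nondecreasing. By (3.1), it is within $\eta$ of a polynomial of degree at most $2m$. Consequently

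$$\chi(4)\le L(\chi(1)+\eta).$$

On the other hand, convexity and evenness give

$$2g(z)\le g(2z)\le\tfrac12g(y+4z)+\tfrac12g(-y)=g(y)+\tfrac12\chi(4).$$

If $g(y)\ge3t/2$, then (3.3) follows from $\chi(1)\ge0$. Otherwise $\chi(4)\ge t$, so $\chi(1)\ge t/L-\eta\ge ct$. This proves (3.3).

By (3.2), (3.3), and induction, an interval $I$ containing at least $2^n$ active indices satisfies $(1+c)^nt_0\le g(h_I)\le1$. Hence there are at most $2t_0^{-\log2/\log(1+c)}$ active indices. ∎

**Proposition 3.4.** *Let $X$ be WCG and let $g$ be a profile of finite type on $X^*$. Then there are sets $\Lambda_m\subset Z_m(g)$, $m\in\mathbb N$, whose union is total and which satisfy*

$$\sum_{u\in\Lambda_m}|\langle h,u\rangle|^m\le1\quad\forall h\in B^*.\tag{3.4}$$

*In particular, $X$ is generated by the $\ell_2$-sum of a sequence of superreflexive spaces.*

*Proof.* Call a subset of $Z_m(g)$ satisfying (3.4) *$m$-good*. Such a set is also $m'$-good for all $m'\ge m$. After reindexing and inserting empty sets, it suffices to find countably many good sets with total union.

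We argue by induction on the cardinality of a $c_0$-generator $\Gamma$, simultaneously for all spaces and all profiles of finite type. If $\Gamma$ is countable, then $X$ is separable. Lemma 3.2 gives a countable total subset of $\bigcup_mZ_m(g)$, and each of its singletons is good.

If $\Gamma$ is uncountable, apply Lemma 2.3 and define

$$g_\alpha(y^*):=g\big(\tfrac12\,y^*\circ Q_\alpha\big)\qquad\forall y^*\in X_\alpha^*.$$

The map $y^*\mapsto\frac12y^*\circ Q_\alpha$ is an injective adjoint operator of norm at most one. So $g_\alpha$ is a profile of finite type. The induction hypothesis gives sets $\Lambda_{\alpha,m}$, $m$-good for $g_\alpha$, whose union over $m$ is total in $X_\alpha$. For $h\in B^*$,

$$g_\alpha(h|_{X_\alpha})=g\big(\tfrac12P_{\alpha+1}^*h-\tfrac12P_\alpha^*h\big)\le g(h).$$

Hence $\Lambda_m':=\bigcup_\alpha\Lambda_{\alpha,m}$ is contained in $Z_m(g)$.

Fix $h\in B^*$ and $\varepsilon\in(0,1)$. Each $\Lambda_{\alpha,m}$ has at most $\varepsilon^{-m}$ elements $u$ with $|\langle h,u\rangle|>\varepsilon$. By Lemma 3.3, such elements occur for at most $C\varepsilon^{-q}$ indices $\alpha$. Thus $\nu(\Lambda_m',\varepsilon)\le C\varepsilon^{-m-q}$. For an integer $p>m+q$ it follows that

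$$\sup_{h\in B^*}\sum_{u\in\Lambda_m'}|\langle h,u\rangle|^p\le\sum_{j\ge1}2^{-(j-1)p}\,\nu(\Lambda_m',2^{-j})<\infty.$$

So a small positive multiple of $\Lambda_m'$ is $p$-good. Since $\bigcup_m\Lambda_m'$ is total, the induction is finished.

Finally, let $r_m:=2m/(2m-1)$. By (3.4) and Hölder's inequality, $(a_u)\mapsto\sum a_uu$ defines an operator $T_m:\ell_{r_m}(\Lambda_m)\to X$ of norm at most one. The operator $(v_m)\mapsto\sum2^{-m}T_mv_m$ on the $\ell_2$-sum of these spaces has dense range. ∎

If finite type is replaced by uniform smoothness, a weaker decomposition remains. The induction below follows the pattern of [9].

**Proposition 3.5.** *Let $X$ be WCG and let $g$ be a profile whose derivative exists and is uniformly continuous on $B^*$. Then $(B^*,w^*)$ is uniform Eberlein.*

*Proof.* For $j\in\mathbb N$ consider the symmetric convex set

$$M_j:=\{u\in X:\langle h,u\rangle\le1+jg(h)\ \ \forall h\in B^*\}.$$

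For each $u$, the function $g$ is bounded away from zero on the weak\* compact set $\{h\in B^*:\langle h,u\rangle\ge1\}$. Hence $X=\bigcup_jM_j$.

Fix $j$ and put

$$\Phi(u):=\sup_{h\in B^*}\big(\langle h,u\rangle-jg(h)-4\|h\|\big)\qquad\forall u\in M_j.$$

Then $0\le\Phi\le1$, and the supremum may be restricted to $\|h\|\le\frac14$. Choose $\tau\in(0,\frac12)$ such that

$$j\big(g(h+y)+g(h-y)-2g(h)\big)\le\tau\quad\text{whenever }\|h\|\le\tfrac14,\ \|y\|\le\tau.$$

Suppose $u,v\in M_j$ and $\|u-v\|\ge10$. Take $y$ with $\|y\|=\tau$ and $\langle y,u-v\rangle\ge10\tau$. Testing $\Phi(u)$ with $h+y$ and $\Phi(v)$ with $h-y$, and taking the supremum over $\|h\|\le\frac14$, gives

$$\Phi(u)+\Phi(v)\ge2\Phi\big(\tfrac{u+v}2\big)+\tau.\tag{3.5}$$

Let $\Gamma$ be a $c_0$-generator and $\varepsilon>0$. By Lemma 2.2(ii), it suffices to show that every $\Lambda\subset\Gamma\cap\frac\varepsilon{10}M_j$ is a countable union of sets with finite $\nu(\cdot,\varepsilon)$. We use induction on $|\Lambda|$, the countable case being trivial. For uncountable $\Lambda$, apply Lemma 2.3 to $\Lambda$ in its closed span, with the zero function in place of $g$.

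Let $h\in B^*$. Suppose that $\gamma_i\in\Delta_{\alpha_i}$ and $|\langle h,\gamma_i\rangle|>\varepsilon$, where $\alpha_1<\dots<\alpha_{2^n}$. Choose signs so that $u_i:=\pm10\gamma_i/\varepsilon\in M_j$ satisfies $\langle h,u_i\rangle>10$. Let $u$ and $v$ be the averages of the $u_i$ over the first and second halves of a dyadic block of indices. Some $P_\alpha$ maps $u-v$ to $u$, so $\|u-v\|\ge\|u\|>10$. Averaging (3.5) on each of the $n$ dyadic levels and adding gives $n\tau/2\le1$.

Thus $\{\gamma\in\Lambda:|\langle h,\gamma\rangle|>\varepsilon\}$ meets at most $N:=2^{1+2/\tau}$ of the sets $\Delta_\alpha$. By the induction hypothesis and reindexing, $\Delta_\alpha=\bigcup_k\Delta_{\alpha,k}$ with $\nu(\Delta_{\alpha,k},\varepsilon)\le k$. The sets $\bigcup_\alpha\Delta_{\alpha,k}$ cover $\Lambda$ and satisfy $\nu(\cdot,\varepsilon)\le kN$. ∎

## 4. Main results

Two lemmas let us pass between functions and sets.

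**Lemma 4.1.** *Let $F:X^*\to[0,\infty)$ be even, convex, weak\* lower semicontinuous, and $C^\infty$ (resp., real analytic). Suppose that $F(0)=0$ and that $F$ vanishes identically on no line through $0$. Then $X$ contains a bounded and an unbounded nontrivial set of class $C^\infty$ (resp., analytic). If $F$ is strictly convex, both sets are ray-separating.*

*Proof.* Let $A\subset X$ be the polar of $\{F\le1\}$. It is bounded, and $\sigma_A$ is the gauge of $\{F\le1\}$ by the bipolar theorem. For $x^*\ne0$, the number $\sigma_A(x^*)$ is the unique $t>0$ with $F(x^*/t)=1$. Since $F'(z^*)z^*\ge1$ whenever $F(z^*)=1$, the implicit function theorem gives the asserted regularity.

For the unbounded set, choose $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$. Put $Y:=\ker e^*$ and identify $Y^*$ with the annihilator of $e$. Let $G:=(F+F^2)|_{Y^*}$ and

$$A':=\Big\{y+re:\ y\in Y,\ r\ge\sup_{y^*\in Y^*}\big(\langle y^*,y\rangle-G(y^*)\big)\Big\}.$$

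This closed convex set contains $\mathbb R_+e$ and lies in $\{e^*\ge0\}$. By the Fenchel–Moreau theorem,

$$\sigma_{A'}(y^*-te^*)=t\,G(y^*/t)\qquad\forall y^*\in Y^*,\ t>0.\tag{4.1}$$

The left side is infinite for $t<0$. If $y^*\ne0$, then $\sigma_{A'}(y^*)\ge tG(y^*/t)\to\infty$ as $t\downarrow0$. Hence $\operatorname{bar}(A')=Y^*-(0,\infty)e^*$, and (4.1) gives the regularity.

If two functionals have a common maximizer, the support functional is affine on the segment joining them. Normalize them to lie in $\{F=1\}$ in the case of $A$, and in $Y^*-e^*$ in the case of $A'$. If $F$ is strictly convex, the normalized functionals must coincide. ∎

**Lemma 4.2.** *Let $A$ be a nontrivial differentiable set.*

(i) *If $A$ is analytic, then it is ray-separating.*

(ii) *Suppose that $A$ is ray-separating, $x_0^*\in\operatorname{bar}(A)$, and $e\in X$ satisfies $\langle x_0^*,e\rangle\ne0$. For all small $r>0$, the function*

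$$g(h):=\sigma_A(x_0^*+rh)+\sigma_A(x_0^*-rh)-2\sigma_A(x_0^*)+r\langle h,e\rangle^2\tag{4.2}$$

*is a profile, and its derivative on $B^*$ takes values in $X$.*

*Proof.* (i) No point of $A$ maximizes both $x^*\ne0$ and $-x^*$. Otherwise $x^*$ would be constant on $A$, and $A$ would be a singleton. So if (i) fails, there are linearly independent $x^*,y^*$ with a common maximizer $a$.

Let $E$ be their span. Let $\Omega$ be the set of points of $E\setminus\{0\}$ near which $\sigma_A|_E=\langle\cdot,a\rangle$. It is open in $E$ and contains $x^*+y^*$. By lower semicontinuity, a nonzero limit point of $\Omega$ belongs to $\operatorname{bar}(A)$. By the identity theorem, it belongs to $\Omega$. Since $E\setminus\{0\}$ is connected, $\Omega=E\setminus\{0\}$. Thus $a$ maximizes $-x^*$, a contradiction.

(ii) The function $g$ is nonnegative, even, convex, and weak\* lower semicontinuous. For small $r$ it is at most $1$ on $B^*$, and there

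$$g'(h)=r\big(s_A(x_0^*+rh)-s_A(x_0^*-rh)+2\langle h,e\rangle e\big)\in X.$$

If $g(h)=0$, then $\langle h,e\rangle=0$ and $s_A(x_0^*)$ maximizes $x_0^*+rh$. So $x_0^*+rh$ is a positive multiple of $x_0^*$. Evaluation at $e$ shows that the multiple is $1$, whence $h=0$. ∎

In each of the next four theorems, (ii)⇒(i) is immediate.

**Theorem 4.3.** *The following statements are equivalent:*

(i) *$X$ contains a nontrivial differentiable set.*

(ii) *$X$ contains a bounded and an unbounded nontrivial set of class $C^\infty$.*

(iii) *$X$ is WCG.*

*Proof.* Lemma 2.4 gives (i)⇒(iii). For (iii)⇒(ii) we use the construction behind Kuiper's smooth norm on $c_0$ (see [7]). Let $\Gamma$ be a $c_0$-generator. Fix an even $C^\infty$ function $\varphi$ with $\varphi=0$ on $[-1,1]$ and $\varphi''>0$ elsewhere. The sum

$$F(x^*):=\sum_{\gamma\in\Gamma}\varphi(\langle x^*,\gamma\rangle)$$

is locally finite, and it vanishes on no line through $0$ because $\Gamma$ is total. Apply Lemma 4.1. ∎

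**Theorem 4.4.** *The following statements are equivalent:*

(i) *$X$ contains a nontrivial ray-separating set $A$ whose solution map is uniformly continuous on some ball contained in $\operatorname{bar}(A)$.*

(ii) *$X$ contains a bounded and an unbounded nontrivial ray-separating set of class $C^\infty$.*

(iii) *$X$ is WCG and $(B^*,w^*)$ is uniform Eberlein.*

*Proof.* For (i)⇒(iii), use Lemma 2.4 and apply Proposition 3.5 to (4.2), with $x_0^*$ the center of the ball.

Assume (iii), and take $\Gamma$ and $\varphi$ as in the preceding proof. For each $k\in\mathbb N$, Lemma 2.2(ii) gives a partition $\Gamma=\bigcup_n\Gamma_{k,n}$ with $\nu(\Gamma_{k,n},k^{-2})<\infty$. Put

$$F_{k,n}(x^*):=\sum_{\gamma\in\Gamma_{k,n}}\varphi(k\langle x^*,\gamma\rangle).$$

At each point of $kB^*$, all but at most $\nu(\Gamma_{k,n},k^{-2})$ terms vanish together with all their derivatives. Hence there are $c_{k,n}>0$ such that the derivatives of $c_{k,n}F_{k,n}$ of orders $0,\dots,k$ have norm at most $2^{-k-n}$ on $kB^*$.

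Each sum $F_k:=\sum_nc_{k,n}F_{k,n}$ is locally finite on $X^*$, so it is $C^\infty$. The bounds show that $F:=\sum_kF_k$ is $C^\infty$ as well. If $x^*\ne y^*$, choose $\gamma\in\Gamma$ at which they differ. For large $k$, the function $\varphi(k\langle\cdot,\gamma\rangle)$ is not affine on $[x^*,y^*]$. So $F$ is strictly convex, and Lemma 4.1 gives (ii). ∎

**Theorem 4.5.** *The following statements are equivalent:*

(i) *$X$ contains a nontrivial analytic set.*

(ii) *$X$ contains a bounded and an unbounded nontrivial analytic set.*

(iii) *$X$ is generated by the $\ell_2$-sum of a sequence of superreflexive spaces.*

*Proof.* Assume (i). By Lemmas 2.4 and 4.2, $X$ is WCG and (4.2) is a profile. It is analytic near $0$ and positive off $0$, so it has finite type. Proposition 3.4 gives (iii).

Assume (iii). There are superreflexive spaces $E_n$ and operators $T_n:E_n\to X$ whose ranges have total union. By Lemma 2.2(iii), there are injections $J_n:E_n^*\to\ell_{p_n}(I_n)$. Enlarging the $p_n$ and rescaling, we may assume that the $p_n$ are distinct even integers and that $\|J_nT_n^*\|\le1$. Put

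$$F(x^*):=\sum_n\frac{\|J_nT_n^*x^*\|^{p_n}}{p_n!}.$$

The $n$th term is a convex homogeneous polynomial of degree $p_n$ and norm at most $1/p_n!$. It is weak\* lower semicontinuous because $E_n$ is reflexive. Thus $F$ is analytic on $X^*$, and it vanishes only at $0$. Lemma 4.1 gives (ii). ∎

**Theorem 4.6.** *The following statements are equivalent:*

(i) *$X$ contains a nontrivial differentiable set that is nondegenerate at some point.*

(ii) *$X$ contains a bounded and an unbounded nontrivial analytic set, each nondegenerate at every point of its barrier set.*

(iii) *$X$ is generated by a Hilbert space.*

*Proof.* Let $A$ be nondegenerate at $x_0^*$ and put $S:=s_A'(x_0^*):X^*\to X$. The form $\langle k,Sh\rangle=\sigma_A''(x_0^*)(h,k)$ is symmetric and positive semidefinite. By the Cauchy–Schwarz inequality,

$$\|Sh\|^2\le\|S\|\langle h,Sh\rangle.$$

So $S$ factors through the Hilbert space associated with this form. By symmetry, the annihilator of $S(X^*)$ is $\ker S=\mathbb Rx_0^*$. Adding one dimension to the Hilbert space gives (iii).

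Conversely, let $T:H\to X$ have dense range, with $H$ a Hilbert space. Apply Lemma 4.1 to $F=\|T^*\cdot\|^2$. For the bounded set, $\sigma_A=\|T^*\cdot\|$. Since $T^*$ is injective, its second derivative at $x^*\neq0$ has kernel $\mathbb Rx^*$. For the unbounded set, (4.1) shows that $\sigma_{A'}''(x^*)(h,h)>0$ for $h\in Y^*\setminus\{0\}$. Since $X^*=Y^*\oplus\mathbb Rx^*$, the kernel is again $\mathbb Rx^*$. ∎

*Remark.* The spaces $\ell_\infty$ and $L_\infty[0,1]$ are not WCG, so their only differentiable sets are the trivial ones. By Lemma 2.4, a nontrivial differentiable set can have an interior point only if $X$ is reflexive.

On the other hand, the sets in Theorem 4.3(ii) give quadratic growth for every continuous convex $f$ with $\inf_Af>\inf_Xf$. Let $a$ solve $\mathcal P_A(f)$. There is $x^*\in\operatorname{bar}(A)$ with $s_A(x^*)=a$ and $-x^*\in\partial f(a)$. For small $h$ we have $\sigma_A(x^*+h)\le\langle x^*+h,a\rangle+L\|h\|^2$ with some $L>0$. Hence, for $x\in A$,

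$$f(x)-f(a)\ge\langle x^*,a-x\rangle\ge\langle h,x-a\rangle-L\|h\|^2.$$

Optimizing over $h$ gives $f(x)-f(a)\ge\|x-a\|^2/(4L)$ for $x\in A$ near $a$.

## 5. Approximation, recession cones, and intersections

In this section $X$ is WCG. The statements do not depend on the choice of an equivalent norm, so we assume that the norm is LUR.

Call a closed convex set $K$ *admissible* if it is boundedly weakly compact and some continuous affine function majorizes the norm on $K$. This property passes to translates and to closed convex subsets. By Lemmas 2.1 and 2.4, every differentiable set other than $X$ is admissible.

For admissible $K$, choose a continuous affine function $\ell$ such that

$$\kappa(x):=\ell(x)-\sqrt{1+\|x\|^2}\ge1+\|x\|\qquad\forall x\in K.$$

The function $\kappa$ is concave and Lipschitz. Moreover,

$$2\kappa\big(\tfrac{x+x_n}2\big)-\kappa(x)-\kappa(x_n)\to0\quad\Longrightarrow\quad x_n\to x.\tag{5.1}$$

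Indeed, the expression on the left is the defect in the triangle inequality for $(1,x)$ and $(1,x_n)$ in the LUR space $\mathbb R\oplus_2X$. If it tends to zero, the normalized vectors converge, and their first coordinates show that the norms converge too.

**Lemma 5.1.** *Every total, absolutely convex, weakly compact set $W_0\subset X$ contains a differentiable set $W$ with the same three properties.*

*Proof.* Let $p$ be the gauge of $W_0$, let $q:=p+\|\cdot\|^2$, and put $W:=\{q\le1\}$. This closed absolutely convex subset of $W_0$ contains a positive multiple of $W_0$.

Let $x^*\ne0$, let $w$ maximize $x^*$ on $W$, and let $(w_n)$ be a maximizing sequence. Put $m_n:=(w+w_n)/2$. For large $n$ we have $m_n/\sqrt{q(m_n)}\in W$. Since $\langle x^*,m_n\rangle\to\sigma_W(x^*)>0$, it follows that $q(m_n)\to1$. By convexity of $p$, we get $\|w\|^2+\|w_n\|^2-2\|m_n\|^2\to0$. Hence $w_n\to w$. ∎

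**Lemma 5.2.** *Let $K$ be admissible, let $W$ be as in Lemma 5.1, and let $e\in X$. Let $\omega:[1,\infty)\to(0,\infty)$ be continuous, concave, and strictly increasing. Put*

$$\theta(x,t):=\sqrt{t(1-t)\,\omega(\kappa(x))},\qquad A:=\{x+te+\theta(x,t)w:\ x\in K,\ t\in[0,1],\ w\in W\}.$$

*If $K$ is continuous or $\omega$ is unbounded, then $A$ is a nontrivial differentiable set containing $K$, with the same recession cone as $K$.*

*Proof.* As a geometric mean of nonnegative concave functions, $\theta$ is concave. So $A$ is convex. Also $\theta$ is weakly upper semicontinuous, and

$$\theta(x,t)\le C\sqrt{1+\|x\|}.\tag{5.2}$$

If a sequence $x_n+t_ne+\theta(x_n,t_n)w_n$ in $A$ converges, then $(x_n)$ is bounded by (5.2). Passing to weakly convergent subsequences shows that the limit lies in $A$. So $A$ is closed.

Let $d$ be a recession direction of $A$ and let $x_0\in K$. Representing $x_0+nd$ in the same way and using (5.2), we get $x_n/n\to d$. So $d$ is a recession direction of $K$. Since $K\subset A$, the recession cones agree. In particular $A\ne X$. Clearly $A$ is not a singleton.

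Let $x^*\in\operatorname{bar}(A)$. Then $\sigma_W(x^*)>0$, and $\sigma_A(x^*)$ is the supremum over $K\times[0,1]$ of

$$J(x,t):=\langle x^*,x+te\rangle+\sigma_W(x^*)\theta(x,t).$$

The slices of $K$ determined by $x^*$ are bounded. If $K$ is continuous, this is Lemma 2.1(ii). If $\omega$ is unbounded, then $J(\cdot,\frac12)$ would be unbounded above on an unbounded slice. By Lemma 2.1(iii) and (5.2), the upper level sets of $J$ are bounded. Hence $J$ attains its maximum at some $(x,t)$. We have $0<t<1$, because $\sqrt{t(1-t)}$ has infinite slope at the endpoints.

Let $a_n=x_n+t_ne+\theta(x_n,t_n)w_n$ be a sequence maximizing $x^*$ on $A$. Then $(x_n,t_n)$ is a bounded maximizing sequence for $J$, and so

$$2\theta\big(\tfrac{x+x_n}2,\tfrac{t+t_n}2\big)-\theta(x,t)-\theta(x_n,t_n)\to0.$$

Consider the two concave factors $t(1-t)$ and $\omega\circ\kappa$. Their averages over the points $(x,t)$ and $(x_n,t_n)$ stay in a compact subset of $(0,\infty)$. The geometric mean is concave and strictly increasing in each variable, so the midpoint defects of both factors tend to zero. For the first factor this gives $t_n\to t$. Since $\omega$ is concave and strictly increasing, the midpoint defect of $\kappa$ also tends to zero, and (5.1) gives $x_n\to x$.

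Finally, $\theta(x_n,t_n)\to\theta(x,t)>0$. Hence $(w_n)$ is a maximizing sequence for $x^*$ on $W$, and it converges. So $(a_n)$ converges, and $A$ is differentiable by Lemma 2.1(i). ∎

**Theorem 5.3.** *Let $X$ be WCG and let $K\ne X$ be closed and convex.*

(i) *$K$ is a limit of differentiable sets in the Hausdorff distance if and only if $K$ is continuous and boundedly weakly compact.*

(ii) *If $K$ is a cone, then it is the recession cone of a nontrivial differentiable set if and only if it is admissible.*

*Proof.* (i) Sets at finite Hausdorff distance have the same barrier set. So a limit $K$ of differentiable sets is continuous by Lemma 2.1(ii). By Lemma 2.4, each bounded subset of $K$ lies within any prescribed distance of a weakly compact set. By Grothendieck's criterion it is relatively weakly compact.

Conversely, a continuous, boundedly weakly compact set $K\ne X$ is admissible by Lemma 2.1. Apply Lemma 5.2 with $e=0$ and $\omega(r)=\varepsilon^2(1-\frac1{2r})$. Then $K\subset A\subset K+\varepsilon W$.

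(ii) A closed convex set contains a translate of its recession cone, which proves necessity. For sufficiency, apply Lemma 5.2 with $e=0$ and $\omega(r)=r$. ∎

**Theorem 5.4.** *Let $X$ be WCG and let $K$ be a closed convex set that is not differentiable. The following statements are equivalent:*

(i) *$K$ is the intersection of two differentiable sets.*

(ii) *$K=A\cap(A-e)$ for some differentiable set $A$ and some $e\in X$.*

(iii) *$K$ is admissible and $Z:=\operatorname{span}(K-K)$ has infinite algebraic codimension in $X$.*

*Proof.* Clearly (ii) implies (i). Under (i), $K$ lies in a differentiable set other than $X$, so it is admissible. We may therefore assume throughout that $K$ is admissible. Let $D$ be the intersection of $K$ with a closed ball centered in $K$. Then $D-D$ is weakly compact and absolutely convex, and it spans $Z$.

(i)⇒(iii). Let $K=A_1\cap A_2$ and suppose that $Z$ has finite codimension. With the gauge of $D-D$, the space $Z$ is a Banach space continuously embedded in $X$. An operator range of finite codimension is closed, so $Z$ is closed.

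The convex cone $\bigcup_{\lambda>0}\lambda(A_1-A_2)$ contains $Z$. If it were not $X$, separation in the finite-dimensional space $X/Z$ would give $z^*\ne0$ with $\sup_{A_1}z^*\le\inf_{A_2}z^*$. Every point of $K$ would then maximize $z^*$ on $A_1$. So $K$ would be a singleton, and hence differentiable. Therefore the cone is $X$.

Under this condition, the Attouch–Brézis theorem (see [17, Theorem 2.8.7]) splits each $x^*\in\operatorname{bar}(K)$ as $x_1^*+x_2^*$ with

$$\sigma_K(x^*)=\sigma_{A_1}(x_1^*)+\sigma_{A_2}(x_2^*).$$

A sequence maximizing $x^*$ on $K$ then maximizes $x_i^*$ on $A_i$ for both $i$. One $x_i^*$ is nonzero, so the sequence converges. Thus $K$ is differentiable, a contradiction.

(iii)⇒(ii). We first find a total, absolutely convex, weakly compact set $W_0$ with $Z\subset\operatorname{span}W_0\ne X$. Take a total, absolutely convex, weakly compact set $V\supset D-D$. If $\operatorname{span}V\ne X$, let $W_0:=V$. Otherwise $X$ is reflexive by Baire's theorem, and there are two cases.

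If $\overline Z$ has finite codimension, then $Z\ne\overline Z$. Let $W_0$ be the sum of $D-D$ and the unit ball of a complement of $\overline Z$.

If $\overline Z$ has infinite codimension, let $Y\supset Z$ be the annihilator in $X$ of a separable infinite-dimensional closed subspace of $Z^\perp$. Then $X/Y$ is separable and infinite-dimensional. Let $W_0:=B_Y+C$, where $C$ is compact and absolutely convex and has total image in $X/Y$. The image of $\operatorname{span}W_0$ is $\sigma$-compact, so it is not all of $X/Y$.

Now choose $e\notin\operatorname{span}W_0$, and take $W\subset W_0$ from Lemma 5.1. Let $A$ be given by Lemma 5.2 with $\omega(r)=r$. Since $\theta$ vanishes for $t=0$ and $t=1$, we have $K\subset A\cap(A-e)$. Conversely, suppose that

$$x+te+\theta(x,t)w=x'+(t'-1)e+\theta(x',t')w'.$$

Then $(1+t-t')e\in\operatorname{span}W_0$. This forces $t=0$ and $t'=1$, so the point is $x\in K$. ∎

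*Remark.* By Theorem 5.4, differentiability is preserved under nonempty pairwise intersections in a WCG space exactly when the space is finite-dimensional. In an infinite-dimensional WCG space a half-line satisfies (iii), so the intersection of two differentiable sets need not even be continuous.
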